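# Pruned Forest: Tight covering numbers for mean-aggregation graph neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vasileiou et al. (2024) bound the generalization error of message-passing graph neural networks (MPNNs) by covering the set of graphs. They use the Forest distance for sum aggregation and a new mean-Forest distance for mean aggregation. Here, we determine how far such covers can be improved. For small relative radii, large degree bounds, and all orders, we give upper and lower bounds on both covering numbers that match up to constants in the exponents. They show that mean aggregation saves exactly one layer over sum aggregation in this framework. Without a degree bound, and with at least three layers, an optimal cover of relative radius $\varepsilon$ has size $\bar m^{\,1-\Theta((\varepsilon\log(1/\varepsilon))^{2/3})}$, where $\bar m=2^{(1+o(1))\binom n2}$ counts the graphs that mean aggregation distinguishes. The cause is an arithmetic term hidden in the mean-Forest distance.

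## 1 Introduction

MPNNs compute vertex features by repeatedly aggregating over neighborhoods. With sum aggregation, they can separate the same graphs as the $1$-dimensional Weisfeiler–Leman algorithm (1-WL), whereas mean aggregation is weaker (Morris et al., 2019; Xu et al., 2019). The number of graphs that an architecture separates also bounds its VC dimension (Morris et al., 2023). However, this number is enormous, and counting it gives no credit for similarity between graphs.

Vasileiou et al. (2024) therefore replace counting by covering. For mean aggregation, they introduce the 1-MWL algorithm and the mean-Forest distance. If the 1-MWL has $\bar m$ classes on the $n$-order graphs of bounded degree, they obtain a cover of size $\bar m/(k+1)$ at a radius proportional to $k$, and similarly for sum aggregation. In the unlabeled setting, they ask whether this linear decay is tight. Their generalization bounds contain the radius divided by $n$, so the radii that matter are $\varepsilon n$ with $\varepsilon$ small. At such radii, their covers save only a factor $O(n)$.

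**Present work** We answer the corresponding question for the Forest and mean-Forest distances. Concretely,

1. we show that the mean-Forest distance is equivalent to a nested Wasserstein distance that also compares the *denominators* of the neighborhood distributions (Theorem 2).
2. We bound both covering numbers from above and below in terms of the order, the degree, and the radius (Theorem 3). In a wide range, a mean-Forest cover at depth $L$ is polynomially related to the number of 1-WL classes at depth $L-1$ (Corollary 4).
3. For unbounded degree, we determine the order of the saving in the exponent, namely $(\varepsilon\log(1/\varepsilon))^{2/3}$ (Theorem 6).
4. We deduce sample-size lower bounds for every analysis that uses only Lipschitz continuity in the mean-Forest distance (Corollary 8).

*Overall, for fixed degree the known covers can be shrunk to a size independent of $n$. With logarithmic degree and four layers, every cover already contains a fixed power of the number of all graphs.*

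### 1.1 Related work

**Generalization of MPNNs** The closest work is Vasileiou et al. (2024), which builds on the robustness framework of Xu and Mannor (2012); see Vasileiou et al. (2025) for a survey. Levie (2023) bounds covering numbers in the graphon-signal cut distance. Rauchwerger et al. (2024) and Amran et al. (2026) derive generalization from compactness. We know of no earlier lower bound on the covering numbers of the mean-Forest distance.

**Graph (pseudo-)distances** The Forest distance equals the Tree Mover's distance of Chuang and Jegelka (2022). Nested Wasserstein distances between neighborhood distributions are due to Chen et al. (2022). Wittig et al. (2026) use a totally bounded pseudo-metric for mean aggregation. We identify the term that separates the mean-Forest distance from such distances and compute its cost.

**Proof techniques** We use multiscale matching (Dudley, 1969; Weed and Bach, 2019) and greedy codes (Gilbert, 1952). Stacking codes so that each level is exponentially richer than the last is an idea of Gowers (1997). Identifying vertices by signatures of logarithmic length goes back to Babai et al. (1980).

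## 2 Background

**Basic notations** Logarithms $\log$ are binary, $h$ is the binary entropy function, and $\mathrm{TV}$ is total variation distance. Throughout, $d\ge2$ is the number of labels and $L$ is the depth. Unless stated otherwise, $c,C>0$ and implied constants depend only on $d$ and $L$, and may change between occurrences. "Small $\varepsilon$" means $\varepsilon\le\varepsilon_0(d,L)$. "Large" means larger than a function of $\varepsilon,d,L$.

**Graphs** Let $\mathcal G_{n,d,q}$ be the set of graphs on $[n]$ with maximum degree at most $q$ and labels $\ell(v)\in[d]$, encoded one-hot. Put $\mathcal G_{n,d}=\mathcal G_{n,d,n-1}$. Let $\mu_v$ be the uniform distribution on the neighborhood $N(v)$, or the point mass at $v$ if $v$ is isolated. The *count vector* of $v$ lists its number of neighbors of each label.

**Covering numbers** The covering number $\mathcal N(\mathcal X,\delta,\varepsilon)$ is the least number of closed $\varepsilon$-balls covering a pseudo-metric space $(\mathcal X,\delta)$. A partition into $K$ cells of diameter at most $\varepsilon$ gives $\mathcal N\le K$. A set of $K$ points at mutual distance more than $2\varepsilon$ gives $\mathcal N\ge K$. By a volume argument, for $\eta\le1$, the distributions on $K$ points split into at most $(3/\eta)^K$ cells of $\mathrm{TV}$-diameter at most $\eta$.

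**Wasserstein distances** Let $\Delta$ be a pseudo-metric on vertices, possibly of different graphs. Then $W_\Delta(\mu,\nu)$ is the least expectation of $\Delta$ over couplings of $\mu$ and $\nu$. For $n$-order graphs, we write
$$\Delta(G,H)=\frac1n\min_\pi\sum_v\Delta(v,\pi(v)),$$
where $\pi$ ranges over bijections $V(G)\to V(H)$. By the Birkhoff–von Neumann theorem, this is the Wasserstein distance between the uniform distributions.

**Unrollings** The following definitions are from Vasileiou et al. (2024). The *unrolling* of $v$ of depth $t$ has a root labeled $\ell(v)$. For $t\ge1$, the depth-$(t-1)$ unrollings of the neighbors of $v$ hang below the root.

The *mean unrolling* is built in the same way from the neighbors' mean unrollings, followed by *pruning*: the multiplicities of their isomorphism types are divided by their greatest common divisor $g$. Its root thus has
$$p_t(v)=\deg(v)/g$$
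children. We call $p_t(v)$ the *denominator* of $v$, and set $p_t(v)=0$ for isolated vertices.

The isomorphism types of unrollings and mean unrollings are the colors of the 1-WL and the 1-MWL, respectively. Let $m_{n,d,q,L}$ and $\bar m_{n,d,q,L}$ be the numbers of distinct depth-$L$ color histograms of the two algorithms on $\mathcal G_{n,d,q}$.

**Forest distances** Pad the $n$ unrollings of a graph to complete $(n-1)$-ary trees of depth $L$, using vertices with feature $\mathbf 0$. The *Forest distance* $\mathrm{FD}_L(G,H)$ is the least sum of Euclidean distances between matched features, over all isomorphisms of the two underlying rooted forests.

The *mean-Forest distance* $\mathrm{FD}^{\mathrm m}_L$ uses mean unrollings instead. Before padding, it divides the feature of each vertex by the product of the numbers of children of its proper ancestors. We write $\mathrm{FD}^{\mathrm u}_L$ for the distance that scales in this way but does not prune.

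**Robustness** Covers yield generalization bounds through the following result.

**Theorem 1** (Xu and Mannor, 2012). *Let the loss take values in $[0,1]$. Suppose the sample space has a fixed partition into $K$ cells, on each of which the loss of every hypothesis varies by at most $\epsilon$. Then, with probability at least $1-\zeta$ over an i.i.d. sample $\mathcal S$, the generalization error is at most*
$$\epsilon+\sqrt{\frac{2K\ln2+2\ln(1/\zeta)}{|\mathcal S|}}.$$

## 3 The geometry of the mean-Forest distance

Consider two vertices with count vectors $(k,k)$ and $(k,k+1)$. Their neighborhood means differ by $O(1/k)$. However, pruning leaves $2$ children in one case and $2k+1$ in the other, so the scaled trees stay a constant distance apart.

To describe this effect in general, let $\lambda(p,p')=|p-p'|/\max\{p,p'\}$, with $\lambda(0,0)=0$. For positive arguments it equals $1-e^{-|\ln p-\ln p'|}$, so it is a metric on $[0,\infty)$. Define $D_0(u,v)=1_{\ell(u)\ne\ell(v)}$ and
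$$D_t(u,v)=1_{\ell(u)\ne\ell(v)}+\lambda\bigl(p_t(u),p_t(v)\bigr)+W_{D_{t-1}}(\mu_u,\mu_v).\tag{1}$$
Each $D_t$ is a pseudo-metric bounded by $2t+1$.

**Theorem 2.** *There is a constant $C_L$, depending only on $L$, such that for all $G,H\in\mathcal G_{n,d}$,*
$$C_L^{-1}D_L(G,H)\le\frac1n\mathrm{FD}^{\mathrm m}_L(G,H)\le C_LD_L(G,H).$$
*The same holds for $\mathrm{FD}^{\mathrm u}_L$ if $p_t$ is replaced by the degree in (1).*

Hence, the order of magnitude of a denominator acts as an extra vertex label with about $\log q$ values. Each further layer amplifies this supply of labels.

## 4 Fine-grained analysis of the covering numbers

We first treat all degree bounds together, and then sharpen the result for dense graphs. Proofs are in the appendix.

### 4.1 Graphs of bounded degree

**Theorem 3.** *Let $L\ge2$, and let $(\delta,\Lambda)$ be one of*
$$\bigl(\mathrm{FD}^{\mathrm m}_L,\ \varepsilon^{-d}q^{L-2}\log q\bigr)\qquad\text{and}\qquad\bigl(\mathrm{FD}_L,\ q^{L-1}\log q\bigr).$$
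*For small $\varepsilon$, large $q$, and every $n>q$,*
$$c\min\Bigl\{nq\log\frac{2n}q,\ n\Lambda,\ 2^{c\Lambda}\Bigr\}\le\log\mathcal N(\mathcal G_{n,d,q},\delta,\varepsilon n)\le C\min\Bigl\{nq\log\frac{2n}q,\ n\Lambda,\ 2^{C\Lambda}\Bigr\}.$$

The three terms are the costs of storing the whole graph, an approximate color for every vertex, and an approximate color histogram. The last does not depend on $n$. On the other hand, if $L\ge4$ and $q\ge(\log n)^{1/(L-3)}$, the first term is the smallest. Every cover then has at least $|\mathcal G_{n,d,q}|^{c}$ elements.

Comparing the two values of $\Lambda$ gives the effect of the aggregation function.

**Corollary 4.** *Let $L\ge3$, let $\varepsilon$ be small, and let $q$ be large. If $q<n\le2^{cq^{L-2}\log q}$, then the logarithms of*
$$\mathcal N(\mathcal G_{n,d,q},\mathrm{FD}^{\mathrm m}_L,\varepsilon n),\qquad\mathcal N(\mathcal G_{n,d,q},\mathrm{FD}_{L-1},\varepsilon n),\qquad\bar m_{n,d,q,L-1},\qquad m_{n,d,q,L-1}$$
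*agree up to constant factors. For larger $n$, both covering numbers have double logarithm $\Theta(q^{L-2}\log q)$. The implied constants may depend on $\varepsilon$.*

When $q$ is fixed, a volume argument gives the true rate that replaces the decay $1/(k+1)$.

**Proposition 5.** *Fix $d,q,L$. Let $(\delta,m)$ be $(\mathrm{FD}_L,m_{n,d,q,L})$ or $(\mathrm{FD}^{\mathrm m}_L,\bar m_{n,d,q,L})$. There is an integer $\kappa$ such that*
$$\mathcal N(\mathcal G_{n,d,q},\delta,k)=\Theta_{d,q,L}\bigl(m/(k+1)^\kappa\bigr)$$
*for all integers $0\le k\le n$. For $L\ge2$ and large $q$, we have $\log\kappa=\Theta(q^{L-1}\log q)$.*

### 4.2 Graphs of unbounded degree

For the mean-Forest distance and $q=n-1$, Theorem 3 gives $\log\mathcal N=\Theta(\varepsilon^{-d}n\log n)$ at depth two and $\log\mathcal N=\Theta(n^2)$ from depth three on. The following result refines the latter estimate.

**Theorem 6.** *For $L\ge3$, small $\varepsilon$, and large $n$,*
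$$\log\mathcal N(\mathcal G_{n,d},\mathrm{FD}^{\mathrm m}_L,\varepsilon n)=\Bigl(1-\Theta\bigl((\varepsilon\log\tfrac1\varepsilon)^{2/3}\bigr)\Bigr)\binom n2.$$

Since $\mathcal N\le\bar m_{n,d,n-1,L}\le d^n2^{\binom n2}$, letting $\varepsilon\to0$ shows that $\bar m_{n,d,n-1,L}=2^{(1+o(1))\binom n2}$. This gives the form stated in the abstract.

The exponent $2/3$ comes from a trade-off. Biasing edge probabilities by $\theta$ loses a fraction $\Theta(\theta^2)$ of the entropy and puts vertices at mutual distance $\Omega(\theta)$. A ball of radius $\varepsilon n$ then allows a fraction of order $\varepsilon/\theta$ of the edges to change. Both bounds balance $\theta^2$ against $h(\varepsilon/\theta)$.

Omitting the pruning does not lead to small covers, because degrees then play the role of denominators.

**Proposition 7.** *For $L\ge3$, small $\varepsilon$, and large $n$, we have $\log\mathcal N(\mathcal G_{n,d},\mathrm{FD}^{\mathrm u}_L,\varepsilon n)\ge n^{2-C\varepsilon}$.*

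## 5 Robustness and sample complexity

Let $\mathcal H$ consist of all functions $\mathcal G_{n,d,q}\to[0,1]$ that are $1$-Lipschitz for $\mathrm{FD}^{\mathrm m}_L/n$. We use targets in $[0,1]$ and the absolute loss.

**Corollary 8.** *Let $0<\varepsilon<1$ and $K=\mathcal N(\mathcal G_{n,d,q},\mathrm{FD}^{\mathrm m}_L,\varepsilon n)$.*

1. *With probability at least $1-\zeta$, any learning algorithm for $\mathcal H$ has generalization error at most $3\varepsilon+\sqrt{(2K\lceil1/\varepsilon\rceil\ln2+2\ln(1/\zeta))/|\mathcal S|}$.*
2. *If $|\mathcal S|\le K/2$, then for every learning algorithm there is a distribution, with targets given by a member of $\mathcal H$, on which its expected error is at least $\varepsilon/4$.*

Thus, on $\mathcal G_{n,d}$ with $L\ge3$, any argument that uses only this Lipschitz property needs $2^{(1-O((\varepsilon\log(1/\varepsilon))^{2/3}))\binom n2}$ samples to guarantee error below $\varepsilon/4$.

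## 6 Limitations, possible road maps, and future work

First, our lower bounds concern the distances and the functions that are Lipschitz for them. They do not show that MPNNs with uniformly Lipschitz *layers* need this many samples. Deleting $\lambda$ from (1) leaves a variant of the distance of Chen et al. (2022), whose covering numbers are bounded independently of $n$ and $q$. Our results show that degree-free covering bounds require such a change of pseudo-metric.

Secondly, we treat $d$ and $L$ as constants and consider only small $\varepsilon$. The leading constant in Theorem 6 remains open, as does the largest radius at which $\log\mathcal N$ is still quadratic in $n$.

## 7 Conclusion

We identified the arithmetic term in the mean-Forest distance and used it to prove matching upper and lower bounds on its covering numbers. *Overall, the covering framework credits mean aggregation with one layer, and on dense graphs it improves the exponent of the counting bound only by a fraction that vanishes with the radius.*

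## A Missing proofs from Section 3

**Proof of Theorem 2.** Let $T_t(v)$ be the scaled and padded mean unrolling of depth $t$. Write $wX$ for the tree $X$ with all features multiplied by $w\ge0$. Let $\rho(X,Y)$ be the least cost of a root-preserving isomorphism. This is a pseudo-metric, and $\rho(wX,wY)=w\rho(X,Y)$.

Put $\rho_t(u,v)=\rho(T_t(u),T_t(v))$, so that $\mathrm{FD}^{\mathrm m}_L(G,H)=n\rho_L(G,H)$. The feature norms on each level of $T_t(v)$ sum to at most one. Hence
$$\rho_t\le2(t+1),\qquad\rho\bigl(wT_t(v),w'T_t(v)\bigr)\le(t+1)|w-w'|.\tag{2}$$

We show by induction that $\rho_t$ and $D_t$ agree up to a factor depending only on $t$. We have $\rho_0=\sqrt2D_0$, so let $t\ge1$. If $u$ and $v$ are both isolated, then $\rho_t=\sqrt2D_0$ and $D_t=(t+1)D_0$. If exactly one is isolated, both quantities lie in $[1,2t+2]$.

Otherwise, assume $p=p_t(u)\le p'=p_t(v)$. Write $\lambda=(p'-p)/p'$ and $W=W_{\rho_{t-1}}(\mu_u,\mu_v)$. The subtrees below the two roots form lists $X_1/p,\dots,X_p/p$ and $Y_1/p',\dots,Y_{p'}/p'$, padded with zero trees. Pruning preserves frequencies, so $W$ is the Wasserstein distance between the uniform distributions on $(X_i)$ and $(Y_j)$. We have
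$$\rho_t(u,v)=\sqrt2D_0(u,v)+\Gamma,$$
where $\Gamma$ is the least cost of matching the padded lists. At least $p'-p$ of the trees $Y_j/p'$ are matched to zero trees, so $\Gamma\ge\lambda$.

Now append $p'-p$ copies of $X_1$ to the first list, and change all its weights to $1/p'$. By (2), this changes $\Gamma$ by at most
$$tp\Bigl(\frac1p-\frac1{p'}\Bigr)+t\,\frac{p'-p}{p'}=2t\lambda.$$
The uniform distribution on the list moves by at most $\lambda$ in total variation, so $W$ also changes by at most $2t\lambda$.

The new lists have equal lengths and weights. By the triangle inequality, some optimal matching pairs padding only with padding. By the Birkhoff–von Neumann theorem, the new values of $\Gamma$ and $W$ are therefore equal. Thus $|\Gamma-W|\le4t\lambda$, and
$$\frac{\lambda+W}{4t+2}\le\Gamma\le4t(\lambda+W).$$
The induction hypothesis compares $W$ with $W_{D_{t-1}}(\mu_u,\mu_v)$, which completes the step. The proof for $\mathrm{FD}^{\mathrm u}_L$ is the same, with $p$ and $p'$ the degrees. ∎

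## B Missing proofs from Section 4.1

### B.1 Upper bounds

**Proof of the upper bounds in Theorem 3.** Choosing a label and at most $q$ neighbors for each vertex gives $|\mathcal G_{n,d,q}|\le(d(en/q)^q)^n$. This yields the first term for both distances.

*Mean-Forest distance.* Let $\eta=2^{-J}$. For $0\le j\le J$, let $\mathcal P_j$ partition the vertices of all graphs in $\mathcal G_{n,d,q}$ according to
$$\ell(v),\qquad\lfloor2^j\ln p_1(v)\rfloor,\qquad\lfloor2^j\mu_v(\ell^{-1}(i))\rfloor\ \text{ for }i<d,$$
where $\ln0=-\infty$. These partitions are nested. The partition $\mathcal P_j$ has at most $C2^{jd}\log q$ cells, each of $D_1$-diameter at most $d2^{-j}$. The whole space has diameter at most $3\le2d$.

Given distributions $\mu,\nu$ on vertices, let $\mathrm{TV}_j$ be the total variation distance between the distributions they induce on $\mathcal P_j$. Match as much mass as possible within cells of $\mathcal P_J$, then within cells of $\mathcal P_{J-1}$, and so on. The mass left after using $\mathcal P_j$ is $\mathrm{TV}_j$. Therefore
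$$W_{D_1}(\mu,\nu)\le d2^{-J}+\sum_{j=0}^J2d\,2^{-j}\,\mathrm{TV}_j.\tag{3}$$

Let $\tau_2(v)$ record $\ell(v)$, $p_2(v)$, and, for each $j$, the distribution that $\mu_v$ induces on $\mathcal P_j$, up to a cell of $\mathrm{TV}$-diameter $4^{j-J}$. The number of bits needed is at most
$$\log(d(q+1))+\sum_{j=0}^JC2^{jd}\log q\cdot\log(3\cdot4^{J-j})\le C\eta^{-d}\log q.$$
By (3), vertices with equal $\tau_2$ have $D_2$-distance at most $5d\eta$.

For $t\ge3$, let $\tau_t(v)$ record $\ell(v)$, $p_t(v)$, and the multiset of values of $\tau_{t-1}$ on $N(v)$. By (1), equal $\tau_t$ implies $D_t\le5d\eta$. Each step multiplies the number of bits by $O(q)$. So $\tau_L$ takes $T$ values, where $\log T\le C\eta^{-d}q^{L-2}\log q$.

If two graphs have normalized $\tau_L$-histograms within total variation distance $\eta$, their $D_L$-distance is at most $(5d+2L+1)\eta$. By Theorem 2, a suitable $\eta=\Theta(\varepsilon)$ makes their mean-Forest distance at most $\varepsilon n$. There are at most $T^n$ histograms, and they split into at most $(3/\eta)^T$ cells of diameter $\eta$. This gives the other two terms.

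*Forest distance.* The number $T_t$ of depth-$t$ unrollings satisfies $T_1\le d(q+1)^d$ and $T_t\le d(T_{t-1}+1)^q$. Hence $\log T_L\le C\Lambda$, and there are at most $T_L^n$ histograms. Matching any two unrollings costs at most $4q^L$. So it also suffices to record the normalized histogram to accuracy $\varepsilon/(4q^L)$, which takes $T_L\log(12q^L/\varepsilon)\le2^{C\Lambda}$ bits. ∎

### B.2 Lower bounds

An array over $\mathbb Z_s$ is *balanced* if each column contains all symbols equally often.

**Lemma 9.** *Let $s\ge64$, $r\ge8$, and $R$ be powers of two with $s\le R\le s^{r/8}$.*

1. *Some balanced $R\times r$ array has rows that pairwise differ in at least half of their positions.*
2. *There are $s^{rR/8}$ balanced $R\times r$ arrays that pairwise differ in at least a quarter of their entries, under every permutation of the rows.*

**Proof.** For the first part, take a maximal subset of $\mathbb Z_s^r$ that has minimum distance at least $r/2$ and is invariant under adding $(1,\dots,1)$. Distinct words in one orbit differ everywhere. So, by maximality, every word is within distance $r/2$ of the subset. The subset therefore has at least $s^r/(2^rs^{r/2})\ge R$ elements. Use $R/s$ of its orbits as rows.

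For the second part, there are at least $(s!)^{rR/s}\ge(s/e)^{rR}$ balanced arrays. Each conflicts with at most $R!\,2^{rR}s^{rR/4}\le2^{rR}s^{3rR/8}$ arrays, including itself. Greedy selection yields at least $(s^{5/8}/(2e))^{rR}\ge s^{rR/8}$ arrays. ∎

The next lemma turns separated count vectors into separated graphs. Let $n_L$ be the largest power of two with $(d+2)64^{L-1}n_L\le n$, and let $Q=\min\{q/d,n_L\}$. Given a power of two $k$ with $64\le k\le Q/64$, define
$$r(M)=\min\{k,M/64\},\qquad s(M)=M/r(M),\qquad B(M)=\tfrac18r(M)\log s(M).$$
Thus $B(M)=6M/512$ for $M\le64k$, and $B(M)=\frac k8\log(M/k)$ for $M\ge64k$.

**Lemma 10.** *Let $L\ge2$ and $0<\eta\le1/65$. Let $\Delta_1,\dots,\Delta_L$ be vertex pseudo-metrics with $\Delta_t\ge D_0$, and with $\Delta_t(u,v)\ge W_{\Delta_{t-1}}(\mu_u,\mu_v)$ for $t\ge2$.*

*Let $Z\subseteq[k,Q]^d$ consist of $M_1$ integer vectors, such that vertices with different count vectors in $Z$ have $\Delta_1$-distance at least $\eta$. Suppose that $M_1$ is a power of two, $512\le M_1\le n_L$, and $B(M_1)\ge2\log k$.*

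*Then there are a number*
$$B^*\ge c\min\{k\log(n_L/k),\ k^{L-2}B(M_1)\}$$
*and a family $\mathcal F\subseteq\mathcal G_{n,d,q}$ with $\log|\mathcal F|\ge B^*\min\{n_L,2^{B^*}\}$, whose members have pairwise $\Delta_L$-distance at least $c\eta$.*

**Proof.** *Parameters.* Put $n_t=64^{L-t}n_L$. For $2\le t\le L$, let
$$r_t=r(M_{t-1}),\quad s_t=s(M_{t-1}),\quad B_t=B(M_{t-1}),\quad M_t=\min\{n_t,2^{B_t}\}.$$
If $B_t\ge2\log k$, then $M_t\ge\min\{n_L,k^2\}\ge64k$. In that case,
$$B_{t+1}=\frac k8\log\frac{M_t}k\ge\max\Bigl\{2\log k,\ \frac k{16}\min\Bigl\{\log\frac{n_L}k,\ B_t\Bigr\}\Bigr\}.$$
By induction, this holds for all $2\le t<L$, and
$$B_t\ge16^{2-t}\min\{k\log(n_L/k),\ k^{t-2}B_2\}.$$
Set $B^*=B_L$.

We also have $r_t\ge8$ and $s_t=\max\{64,M_{t-1}/k\}\le n_t$. Hence $s_t\le M_t\le s_t^{r_t/8}$, and Lemma 9 applies to $M_t\times r_t$ arrays over $\mathbb Z_{s_t}$. For $2\le t<L$, fix an array $X_t$ from its first part. Let $X_L$ range over the $2^{B_LM_L}$ arrays from its second part. We build one graph for each choice of $X_L$.

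*Vertices.* Take layers $V_1,\dots,V_L$ with $|V_t|=n_t$, and a layer $V_0$ with $n_1$ vertices of each label. Vertices in $V_L$ have label $2$, and those in $V_1,\dots,V_{L-1}$ have label $1$. Add isolated vertices of label $1$ to reach order $n$.

For $t\ge1$, give the vertices of $V_t$ one of $M_t$ *names*, using all names equally often. The names in $V_1$ index the vectors in $Z$. For $t\ge2$, the names in $V_t$ index the rows of $X_t$.

*Edges.* For $2\le t\le L$, identify the names in $V_{t-1}$ with $[r_t]\times\mathbb Z_{s_t}$. A vertex of $V_t$ with row $x$ requests $k/r_t$ neighbors named $(i,x_i)$, for each $i\in[r_t]$. Serve the requests for a name one after another, going cyclically through the vertices of that name.

There are $n_{t-1}/M_{t-1}\ge k/r_t$ such vertices, so no multiple edges arise. Since $X_t$ is balanced, every vertex of $V_{t-1}$ receives exactly $kn_t/n_{t-1}=k/64$ edges from $V_t$.

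Next, partition $V_L$ into copies of $K_{k/64,k/64}$. Every vertex of $V_t$ with $t\ge2$ now has $k$ neighbors in $V_{t-1}$ and $k/64$ other neighbors.

Finally, join each vertex of $V_1$ to vertices of $V_0$ so that its count vector becomes the one indexed by its name. Serve these requests cyclically within each label. This is possible because all entries lie in $[k,Q]$ and $Q\le n_1$. Degrees are at most $Q$ in $V_0$ and at most $dQ\le q$ in $V_1$, so the graph belongs to $\mathcal G_{n,d,q}$.

*Separating vertices.* Put $\eta_t=5^{1-t}\eta$. We claim that for $1\le t<L$, differently named vertices of $V_t$, in the same or different graphs of the family, have $\Delta_t$-distance at least $\eta_t$. For $t=1$, this is the hypothesis on $Z$.

Assume the claim for $t-1$. Let $u,v\in V_t$ have rows that differ in a fraction $\alpha$ of the positions. Then $\mu_u$ puts mass $64\alpha/65$ on vertices of $V_{t-1}$ whose names do not occur in $N(v)\cap V_{t-1}$. A coupling sends at most $1/65$ of the total mass outside $V_{t-1}$. Therefore
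$$\Delta_t(u,v)\ge\eta_{t-1}\frac{64\alpha-1}{65}.\tag{4}$$
For $t<L$, different names give $\alpha\ge1/2$, which proves the claim. Inequality (4) also holds for $t=L$.

*Separating graphs.* A vertex $u\in V_L$ has label $2$, and $\mu_u$ gives label $2$ mass $1/65$. If $v\notin V_L$ has label $2$, then $\mu_v$ gives label $2$ mass $0$ or $1$. Hence $\Delta_L(u,v)\ge1/65\ge\eta_{L-1}$ for every $v\notin V_L$.

Let $\pi$ be a bijection between two different graphs of the family. Choose a permutation $\pi'$ of $V_L$ that agrees with $\pi$ wherever $\pi$ maps $V_L$ into $V_L$. For every $u\in V_L$, the distance $\Delta_L(u,\pi(u))$ is at least the right side of (4) for the pair $(u,\pi'(u))$.

The permutation $\pi'$ induces a doubly stochastic matrix on the rows of the two arrays. By Lemma 9 and the Birkhoff–von Neumann theorem, the average of $\alpha$ over these pairs is at least $1/4$. So the two graphs have $\Delta_L$-distance at least $(n_L/n)\,\eta_{L-1}/5\ge c\eta$. ∎

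**Proof of the lower bounds in Theorem 3.** Let $k$ be the largest power of two with $k\le Q/64$. Then $k=\Theta(q)$, $n_L=\Theta(n)$, and $\log(n_L/k)\ge c\log(2n/q)$.

*Mean-Forest distance.* Use $\Delta_t=D_t$ and $\eta=C\varepsilon$. By Theorem 2, we can choose $C$ so that Lemma 10 gives mean-Forest distances above $2\varepsilon n$. It remains to construct $Z$.

By the prime number theorem, for large $k$ every interval $[x,e^\eta x]$ with $x\ge k^{1/4}$ contains a prime. Taking $x=k^{1/4}e^{3\eta j}$ for $j=0,1,\dots$ gives at least $c\eta^{-1}\log k$ primes in $[k^{1/4},k^{1/2}]$. Their pairwise $\lambda$-distances are at least $1-e^{-2\eta}\ge\eta$.

For each such prime $P$ and all integers $0\le a_1,\dots,a_{d-1}\le1/(8d^2\eta)$, put
$$y_i=\lfloor P/d\rfloor+a_i\lceil\eta P\rceil\quad(i<d),\qquad y_d=P-\sum_{i<d}y_i,\qquad z=\lceil2dk/P\rceil\,y.$$
For large $k$, we have $P/(2d)\le y_i\le2P/d$, and hence $z\in[k,5k]^d$.

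The entries of $y$ are positive and sum to a prime, so their greatest common divisor is one. A vertex with count vector $z$ therefore has denominator $P$ and label frequencies $y/P$. Different primes are separated by the $\lambda$-term in (1). For the same prime, different vectors $y/P$ have total variation distance at least $\eta$.

We may thus take $M_1=\Theta(\varepsilon^{-d}\log q)$, which lies in $[512,k]$ for large $q$. Then $B(M_1)=6M_1/512\ge2\log k$ for small $\varepsilon$.

*Forest distance.* Let $\Delta_t(u,v)$ indicate whether the depth-$t$ 1-MWL colors differ, and let $\eta=1/65$. These pseudo-metrics satisfy the hypotheses of Lemma 10. Different 1-MWL colors imply different unrollings, and matching those costs at least one. So $\mathrm{FD}_L\ge n\Delta_L$, and the lemma gives distances above $2\varepsilon n$ for small $\varepsilon$.

Use the count vectors $(a,b,\dots,b)$, where $a\ne b$ are primes in $[k,2k]$. Their frequency vectors are distinct, and for large $k$ there are at least $k^{3/2}$ of them. Let $M_1$ be the largest power of two not exceeding $\min\{n_L,k^{3/2}\}$. Then $M_1\ge64k$, so $B(M_1)\ge2\log k$, and
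$$B(M_1)\ge ck\min\{\log(n_L/k),\ \log k\}.$$

*Conclusion.* In both cases, $B^*\ge c\min\{q\log(2n/q),\Lambda\}$. If the minimum is $\Lambda$, then $\log|\mathcal F|\ge c\min\{n\Lambda,2^{c\Lambda}\}$. Otherwise, $B^*\ge cq\log(2n/q)\ge\log n$ for large $q$, so $\log|\mathcal F|\ge n_LB^*\ge cnq\log(2n/q)$. ∎

### B.3 Consequences

**Proof of Corollary 4.** Put $\Lambda_0=q^{L-2}\log q$. For both covering numbers, the value of $\Lambda$ in Theorem 3 lies between $\Lambda_0$ and $\varepsilon^{-d}\Lambda_0$.

If $\log n\le c\Lambda_0$ with $c$ small enough, the exponential terms can be dropped. Both logarithms are then of order $\min\{nq\log(2n/q),n\Lambda_0\}$. For the Forest distance at depth $L-1$, the first two upper bounds in B.1 count graphs and exact histograms, so they also bound $m_{n,d,q,L-1}$. The family in B.2 has distinct 1-MWL histograms, so it bounds $\bar m_{n,d,q,L-1}$ from below. Since $\bar m\le m$, the first claim follows.

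For larger $n$, both minima in Theorem 3 are $2^{\Theta(\Lambda_0)}$. ∎

**Proof of Proposition 5.** There are finitely many colors. Hence $\delta$ agrees, up to factors depending on $d,q,L$, with the $\ell_1$-distance between unnormalized color histograms. For the mean-Forest distance, this uses Theorem 2 and the fact that $D_L$ depends only on colors and separates distinct ones.

Let $\kappa+1$ be the dimension of the span of the histograms of all orders. The histograms of order $n$ are integer vectors in a set of diameter $2n$ inside a $\kappa$-dimensional affine space. By volume, at most $(1+4n/x)^\kappa$ of them are pairwise $x$ apart. Thus $\mathcal N=O((n/(k+1))^\kappa)$.

Conversely, choose graphs $G_0,\dots,G_\kappa$ with linearly independent histograms. By taking disjoint copies, we may assume that they have a common order $n_0$. Form disjoint unions with $a_i$ copies of $G_i$, where $\sum_ia_i=\lfloor n/n_0\rfloor$, and add isolated vertices of label $1$. Restricting $a_1,\dots,a_\kappa$ to multiples of a large constant times $k+1$ gives $\Omega((n/(k+1))^\kappa)$ graphs at mutual distance more than $2k$. The case $k=0$ gives $m=\Theta(n^\kappa)$, which proves the first claim.

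Let $\Lambda=q^{L-1}\log q$. The dimension is at most the number of colors, so $\kappa\le2^{C\Lambda}$. For $n$ large in terms of $q$, B.2 supplies $2^{c2^{c\Lambda}}$ graphs whose 1-MWL histograms, and hence 1-WL histograms, are pairwise $cn$ apart. The volume bound then gives $\kappa\ge c2^{c\Lambda}$. ∎

## C Missing proofs from Section 4.2

Put $\theta=(\varepsilon\log(1/\varepsilon))^{1/3}$. For each fixed $A>0$ and small $\varepsilon$,
$$h(A\varepsilon/\theta)=\Theta_A(\theta^2).\tag{5}$$
We assume $\varepsilon\le\theta\le10^{-4}$. Terms $o(\cdot)$ refer to $n\to\infty$ with $\varepsilon$ fixed, uniformly over vertices and graphs.

**Proof of the lower bound in Theorem 6.** *Construction.* Reserve $\lceil\sqrt n\rceil$ *auxiliary* vertices of label $1$ and equally many of label $2$. The remaining vertices have label $1$ and form the *core* $U$. Split $U$ into $K=\lceil100\ln n\rceil$ blocks $U_1,\dots,U_K$ of nearly equal size, and let $a(u)$ be the index of the block containing $u$.

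Fix signs $\xi(u,a)\in\{\pm1\}$ with the following properties.

- For all distinct $u,v\in U$, at least $K/8$ indices $a$ satisfy $\xi(u,a)=1$ and $\xi(v,a)=-1$.
- For all $a,a'$, the average of $\xi(v,a')$ over $v\in U_a$ is $o(1)$.

Random signs have both properties with high probability by Hoeffding's inequality. In particular, the first fails for a given pair with probability at most $e^{-K/32}\le n^{-3}$.

Join distinct core vertices $u,v$ independently with probability
$$\tfrac12+\theta\bigl(\xi(u,a(v))+\xi(v,a(u))\bigr).$$
By Hoeffding's inequality, with high probability the resulting core graph satisfies the following.

- **(a)** $|N(u)\cap U_a|=(\frac12+\theta\xi(u,a)+o(1))\,n/K$ for all $u$ and $a$.
- **(b)** $|N(u)\setminus N(v)|\ge n/5$ for all $u\ne v$.
- **(c)** Its probability is at most $2^{-(1-16\theta^2-o(1))\binom n2}$.

For (c), the negative log-probability is a sum of independent bounded terms, each with mean at least $h(\frac12-2\theta)\ge1-16\theta^2$. Consequently, at least $2^{(1-16\theta^2-o(1))\binom n2}$ core graphs satisfy (a) and (b).

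Extend each of them by a fixed rule. Let $g_a=\lceil n^{1/4}e^{a/500}\rceil=O(n^{0.45})$. Join $u\in U_a$ to exactly $g_a$ auxiliary vertices of label $2$. Also join it to fewer than $g_a$ auxiliary vertices of label $1$, so that its number of label-$1$ neighbors becomes divisible by $g_a$. Call the resulting family $\mathcal F$. For each core vertex $u$, we now have
$$p_1(u)=\deg(u)/g_{a(u)},$$
and $\mu_u$ gives the auxiliary vertices mass $o(1)$.

*Separating vertices within a graph.* By (a), core degrees differ by a factor of at most $e^{1/2000}$. So denominators in different blocks differ by a factor of at least $e^{1/1000}$, and vertices in different blocks have $D_1$-distance at least $c$.

Let $u\ne v$ be core vertices with $\deg u\le\deg v$. Let $U'$ be the union of the blocks with $\xi(u,a)=1$ and $\xi(v,a)=-1$. By (a),
$$\mu_u(U')-\mu_v(U')\ge\frac{|N(u)\cap U'|-|N(v)\cap U'|}{\deg v}\ge\frac\theta8.$$
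Every coupling therefore moves mass at least $\theta/8-o(1)$ between different blocks. Hence $D_2(u,v)\ge c\theta$.

By (b), every coupling also moves mass at least $1/5-o(1)$ between distinct core vertices. So each further layer reduces the separation by a factor of at most six. As $L\ge3$, there is $\sigma=c\theta$ such that distinct core vertices of one graph have $D_{L-1}$-distance at least $2\sigma$.

*Counting nearby graphs.* Let $G,H\in\mathcal F$. By the triangle inequality, the pairs of core vertices of $G$ and $H$ at $D_{L-1}$-distance less than $\sigma$ form a partial matching. Extend it to a permutation $\pi'$ of $U$.

Let $u$ and $v$ be core vertices of $G$ and $H$, respectively. Consider a core neighbor $w$ of $u$ with $\pi'(w)\notin N_H(v)$. Any coupling of $\mu_u$ and $\mu_v$ sends the mass of $w$ either to auxiliary vertices or over a distance of at least $\sigma$. The same holds with $G$ and $H$ exchanged. Averaging the two bounds gives
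$$D_L(u,v)\ge\sigma\Bigl(\frac{|\pi'(N_G(u)\cap U)\,\triangle\,(N_H(v)\cap U)|}{2n}-o(1)\Bigr).$$

Suppose $\mathrm{FD}^{\mathrm m}_L(G,H)\le2\varepsilon n$. Then $D_L(G,H)\le C\varepsilon$ by Theorem 2. An optimal bijection maps all but $o(n)$ core vertices into the core. So, after separate permutations of rows and columns, the two core adjacency matrices differ in at most $(C\varepsilon/\theta)n^2$ entries.

For fixed $G$, this leaves at most $(n!)^2\,2^{h(C\varepsilon/\theta)n^2}$ choices of $H$. By (5), greedy selection from $\mathcal F$ gives $2^{(1-C\theta^2)\binom n2}$ graphs at mutual distance more than $2\varepsilon n$. ∎

**Proof of the upper bound in Theorem 6.** Let $\eta=c_0\varepsilon$, where $c_0\le1$ is a small constant, and let $\beta=\eta/\theta$. For a graph on $[n]$, define
$$\chi(v)=\bigl(\ell(v),\lfloor\eta^{-1}\ln p_1(v)\rfloor,\dots,\lfloor\eta^{-1}\ln p_L(v)\rfloor\bigr),\qquad e(v,a)=|N(v)\cap\chi^{-1}(a)|.$$
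We call $(\chi,e)$ the *profile* of the graph. The map $\chi$ takes values in a fixed set of size $O_\varepsilon((\log n)^L)$, so there are $2^{o(n^2)}$ profiles. Put
$$\operatorname{dev}(v)=\frac1n\sum_a\Bigl|e(v,a)-\tfrac12|\chi^{-1}(a)|\Bigr|.$$
A profile is *regular* if the average of $\operatorname{dev}$ is at most $\theta$.

*Irregular profiles.* If a graph with adjacency matrix $A$ has an irregular profile, then some signs $\xi(v,a)$ satisfy
$$\sum_{u,v}\xi(v,\chi(u))\,(A_{uv}-\tfrac12)>\theta n^2.$$
For fixed maps $\chi$ and $\xi$, a uniformly random graph satisfies this with probability at most $e^{-(1-o(1))\theta^2n^2}$, by Hoeffding's inequality. There are $2^{o(n^2)}$ choices of $(\chi,\xi)$. So at most $2^{\binom n2-\theta^2n^2}$ graphs have irregular profiles. We give each its own cell.

*Regular profiles.* Fix a regular profile, and let $U=\{v:\operatorname{dev}(v)\le2\theta\}$. Then $|U|\ge n/2$, and every vertex of $U$ has degree at least $n/4$. We first show that
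$$D_t(u,v)\le C\theta\quad\text{for }t\le L\text{ and }u,v\in U\text{ with }\chi(u)=\chi(v),\tag{6}$$
where $u$ and $v$ may lie in different graphs with this profile.

Recursion (1) defines a pseudo-metric on any collection of states that carry a label, numbers $p_t\ge0$, and a finitely supported distribution on states. Add a *reference state* for each value $a=(a_0,\dots,a_L)$ of $\chi$. It has label $a_0$ and numbers $p_t=e^{\eta a_t}$. Its distribution is $\nu$, where $\nu(a')=|\chi^{-1}(a')|/n$.

In a graph with the given profile, let $x_t(v)=D_t(v,\chi(v))$, and let $\bar x_t$ be the average over all vertices. Suppose $\operatorname{dev}(v)\le1/4$. Then $\deg v\ge n/4$, so the $\mu_v$-average of $x_{t-1}$ is at most $4\bar x_{t-1}$. The vector $(2e(v,a)/n)_a$ has $\ell_1$-distance $2\operatorname{dev}(v)$ from $\nu$, and normalizing it moves it by at most the same amount. So the image of $\mu_v$ under $\chi$ is within total variation distance $2\operatorname{dev}(v)$ of $\nu$. It follows that
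$$x_t(v)\le\eta+(8t+4)\operatorname{dev}(v)+4\bar x_{t-1}.$$
This also holds if $\operatorname{dev}(v)>1/4$, because $D_t\le2t+1$. Since $x_0=0$ and $\eta\le\theta$, induction gives $\bar x_t\le C\theta$, and then $x_t(v)\le C\theta$ on $U$. The triangle inequality proves (6).

Now let $G$ and $H$ have this profile. Suppose that they differ only inside $U$, and that their symmetric difference has maximum degree at most $\beta n$. Let $y_t$ be the largest $D_t$-distance between the two copies of a vertex.

The counts $e(v,a)$ agree, so $N_G(v)\setminus N_H(v)$ can be matched to $N_H(v)\setminus N_G(v)$ while preserving $\chi$. These sets lie in $U$, are empty unless $v\in U$, and have mass at most $4\beta$. Matching common neighbors to themselves and using (6) gives
$$y_t\le\eta+y_{t-1}+C\beta\theta.$$
Hence $D_L(G,H)\le C\eta$. For small enough $c_0$, Theorem 2 gives $\mathrm{FD}^{\mathrm m}_L(G,H)\le\varepsilon n$.

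*Counting cells.* Let $E=\binom{|U|}2$, and let $\mathcal B\subseteq\mathbb F_2^E$ be the set of graphs on $U$ with maximum degree at most $\beta n/2$. With high probability, a random graph with edge probability $\beta/4$ lies in $\mathcal B$ and has probability at most $2^{-(h(\beta/4)-o(1))E}$. So $|\mathcal B|\ge2^{(h(\beta/4)-o(1))E}$.

A given point of $\mathbb F_2^E$ is missed by $\lceil n^22^E/|\mathcal B|\rceil$ random translates of $\mathcal B$ with probability at most $e^{-n^2}$. Hence some such collection of translates covers $\mathbb F_2^E$.

Group the graphs by their profile, their edges not inside $U$, and the first translate containing their restriction to $U$. By the previous step, each group has diameter at most $\varepsilon n$. The logarithm of the number of groups is at most
$$\binom n2-\frac{h(\beta/4)}8\,n^2+o(n^2).$$
By (5), and including the irregular graphs, we obtain $\log\mathcal N\le(1-c\theta^2)\binom n2$. ∎

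**Proof of Proposition 7.** Apply Lemma 10 with $q=n-1$, with $\Delta_t$ the degree version of (1), and with $\eta=C\varepsilon$ as in B.2. Let $\gamma=C_1\eta$ for a large constant $C_1$. For small $\varepsilon$, we have $\gamma\le1/2$. Let $k$ be the largest power of two not exceeding $n^{1-\gamma}$.

Consider the count vectors $(a,\dots,a)$ with $a=\lceil ke^{3\eta j}\rceil\le Q$, for $j=0,1,\dots$. Their degrees have pairwise $\lambda$-distance at least $\eta$. Since $Q=\Theta(n)$, there are at least $(C_1/4)\ln n$ of them. Choose a power of two $M_1$ between $(C_1/8)\ln n$ and $(C_1/4)\ln n$. For large $C_1$, we have $B(M_1)\ge2\log k$.

As $L\ge3$, the lemma gives $B^*\ge ck\ge\log n$. By Theorem 2, $\log\mathcal N\ge cnk\ge n^{2-2\gamma}$ for large $n$. ∎

## D Missing proofs from Section 5

**Proof of Corollary 8.** For the first part, an optimal cover partitions the graphs into $K$ cells of diameter at most $2\varepsilon n$. Split $[0,1]$ into $\lceil1/\varepsilon\rceil$ intervals of length at most $\varepsilon$. On each product cell, the loss varies by at most $3\varepsilon$, so Theorem 1 applies.

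The second part is the standard no-free-lunch argument. Let $P$ be a maximal set of graphs at mutual distance more than $\varepsilon n$. It is a cover, so $|P|\ge K$. Every $f\colon P\to\{0,\varepsilon\}$ extends to the member
$$G\mapsto\min\Bigl\{\varepsilon,\ \min_{H\in f^{-1}(0)}\mathrm{FD}^{\mathrm m}_L(G,H)/n\Bigr\}$$
of $\mathcal H$, where an empty minimum is infinite.

Choose $f$ uniformly at random, and draw graphs uniformly from $P$. With probability at least $1/2$, a test graph does not occur in the sample. Its target is then independent of the sample, so any prediction has expected loss at least $\varepsilon/2$. Hence some fixed $f$ forces expected error at least $\varepsilon/4$. ∎
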